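# Critical Ensemble Sizes and Cost Lower Bounds for Euler-Discretized Ensemble Kalman–Bucy Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanilla and deterministic ensemble Kalman–Bucy filters (EnKBFs), discretized by the Euler method with step $\Delta$, as estimators of the filter mean at a fixed time $T$. The model is any linear Gaussian one with nondegenerate noises whose initial law has positive variance in some observed direction. The moments of the error are doubly exponentially large below a critical ensemble size, and of optimal order above it. This size has order $\Delta^{1/2}|\log\Delta|^{1-\log_23}\,3^{T/\Delta}$ for the vanilla filter and $\Delta\,3^{T/\Delta}$ for the deterministic filter, for which we also find the exact constant. It follows that the two randomized estimators of Álvarez, Chada and Jasra have no mean. Their truncations, and the multilevel EnKBF, need cost $e^{c/\epsilon}$ to reach a mean square error of $\epsilon^2$. Finally, with any safeguard that is inactive on well-behaved runs, the single-term estimator still costs more than $\epsilon^{-2}|\log\epsilon|^4$.

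## 1 Introduction

On a probability space $(\Omega,\mathcal F,\mathbb P)$, consider a hidden signal $X_t\in\mathbb R^{d_x}$ and an observation $Y_t\in\mathbb R^{d_y}$ with
$$dY_t=CX_t\,dt+R_2^{1/2}dV_t,\qquad dX_t=AX_t\,dt+R_1^{1/2}dW_t. \tag{1.1}$$
Here $Y_0=0$, the matrices $R_1,R_2$ are positive definite, and the Brownian motions $V,W$ and the initial state $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ are independent. The law of $X_T$ given the data is the Kalman–Bucy filter. The EnKBF approximates it with $N$ particles, using their sample covariance in place of the solution of a Riccati equation [2, 7].

An implementation has two biases, one from the time step and one from $N$. Chada, Jasra and Yu [4] introduced a multilevel EnKBF. They proved that an ideal version, with independent particles and a non-random gain, reaches a mean square error (MSE) of $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$. Álvarez, Chada and Jasra [1] extended this from the vanilla to the deterministic variant. They also proposed removing both biases by randomizing the step and the ensemble size, following [12, 13], at a stated cost of $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$. They left open whether their estimators are unbiased with finite variance. In both papers the multilevel rate is proved only for the ideal system.

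We determine how far these results extend to the filters that are actually simulated. Throughout, the target is the filter mean, $T$ is fixed, and $C\mathcal P_0C^\top\neq0$.

- We find the ensemble size at which the moments of each Euler filter stop exploding (Theorem 2.1). It is exponential in the number of steps, and larger for the vanilla filter by an unbounded factor.
- The open question of [1] has a negative answer. Neither estimator is integrable, for any sampling probabilities (Theorem 3.1).
- The truncated and multilevel estimators need cost $e^{c/\epsilon}$ (Theorem 3.2).
- Suppressing the runs that blow up does not recover the stated cost. For the single-term estimator, the power of the logarithm is still at least $4$ (Theorem 3.3).

The underlying mechanism, a rare event that triggers doubly exponential growth, is due to Hutzenthaler, Jentzen and Kloeden. They used it to prove divergence of the Euler scheme [10] and of multilevel Monte Carlo [11] for equations with superlinear coefficients. Its relevance to ensemble Kalman methods is noted in [3]. A related effect was observed for McKean–Vlasov particle systems in [8], and proved for ensemble Langevin dynamics in [14]. These works do not say how large an ensemble must be to suppress the divergence. That is the question here, because the argument in [1, 4] for passing to the ideal system lets $N\to\infty$ at a fixed step.

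Section 2 describes the filters and states the result on critical sizes. Section 3 treats the randomized estimators and their costs, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Background

### 2.1 Kalman–Bucy Filter

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathbb E_Y$ for expectation given the data. Fix $T\in\mathbb N$ and set $H=R_2^{-1/2}C$ and $S=H^\top H$. Our standing assumption is
$$\lambda:=\|H\mathcal P_0H^\top\|>0. \tag{2.1}$$
The filter covariance solves $\dot{\mathcal P}_t=A\mathcal P_t+\mathcal P_tA^\top-\mathcal P_tS\mathcal P_t+R_1$. If $\Phi(t,s)$ is the transition matrix of $A-\mathcal P_tS$, the filter mean is
$$\mathcal M_T=\Phi(T,0)\mathcal M_0+\int_0^T\mathcal K(s)R_2^{-1/2}dY_s,\qquad \mathcal K(s)=\Phi(T,s)\mathcal P_sH^\top. \tag{2.2}$$

### 2.2 Ensemble Kalman–Bucy Filters

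At level $l$ put $h=\Delta_l=2^{-l}$, $n=T/h$ and $y_k=R_2^{-1/2}(Y_{(k+1)h}-Y_{kh})$. The $N\ge2$ particles start independently from $\mathcal N(\mathcal M_0,\mathcal P_0)$ and follow
$$\xi^i_{k+1}=\xi^i_k+hA\xi^i_k+R_1^{1/2}\delta W^i_k+P_kH^\top\Big(y_k-hH[\gamma\xi_k^i+(1-\gamma)m_k]-\chi\,\delta V_k^i\Big). \tag{2.3}$$
Here $m_k$ is the sample mean, $P_k$ is the sample covariance with divisor $N-1$, and $\delta W_k^i,\delta V_k^i$ are increments of independent Brownian motions. The **vanilla** filter has $(\gamma,\chi)=(1,1)$ and the **deterministic** filter has $(\gamma,\chi)=(\frac12,0)$. These are the two schemes of [1]. The output is $m^{N,l}=m_n$.

### 2.3 Multilevel Ensemble Kalman–Bucy Filter

Fix a lowest level $l_*$. For $l>l_*$ let $D^{N,l}=m^{N,l}-m^{N,l-1}$, where the two filters share their initial particles and Brownian motions. Let $D^{N,l_*}=m^{N,l_*}$. The multilevel EnKBF is the sum of independently simulated terms $D^{N_l,l}$ over $l_*\le l\le l_{\max}$. Its cost is $\sum_lN_l\Delta_l^{-1}$.

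### 2.4 Critical Ensemble Size

Define
$$N_l^*=\begin{cases}\Delta_l^{1/2}\,|\log\Delta_l|^{1-\log_23}\;3^{T/\Delta_l}&\text{(vanilla)},\\ \Delta_l\;3^{T/\Delta_l}&\text{(deterministic)}.\end{cases}$$
Let $f(z)=z\max(1,z^2/2-1)$ for $z\ge0$, with iterates $f^j$, and put
$$\psi(z)=\lim_{j\to\infty}3^{-j}\log^+f^j(z),\qquad \kappa=\max_{z>0}\frac{2\psi(z)}{z^2}.$$
Since $\log^+f(z)-3\log^+z$ is bounded, the limit is uniform, with error $\mathcal O(3^{-j})$. Thus $\psi$ is continuous, zero on $[0,2]$, positive on $(2,\infty)$ and of logarithmic growth. It is the escape rate of the cubic $z^3/2-z$. Numerically, $\kappa\approx0.149$.

**Theorem 2.1.** *Assume (2.1) and fix $q\ge1$. For either filter there are constants $0<\alpha_-\le\alpha_+<\infty$ with the following properties.*

*(i) If $\alpha<\alpha_-$, then for all large $l$, all $2\le N\le\alpha N_l^*$ and every data path,*
$$\mathbb E_Y|m^{N,l}-\mathcal M_T|^q\ge\exp\big(2^{T/\Delta_l}\big).$$

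*(ii) If $\alpha>\alpha_+$, there is a $\mathsf C<\infty$ such that for all large $l$ and all $N\ge\alpha N_l^*$,*
$$\mathbb E|m^{N,l}-\mathcal M_T|^q\le\mathsf C\Delta_l^q.$$

*For the deterministic filter one can take $\alpha_-=\alpha_+=q\lambda\kappa$.*

The order in (ii) is optimal for any method that reads the data only on the level-$l$ grid (Lemma A.4).

**Remark 2.1.** Once the ensemble spread is large, each Euler step triples its logarithm. This gives the factor $3^{T/\Delta_l}$. The deterministic filter enters that regime through an initial fluctuation of size $\Delta_l^{-1/2}$. For the vanilla filter, fluctuations of size $\Delta_l^{-1/4}$ suffice, because the perturbed observations amplify them. During that amplification the logarithm only doubles at each step, which produces the exponent $1-\log_23$.

## 3 Unbiased Estimation

### 3.1 The Estimators

Let $N_0\ge2$, $N_p=N_02^p$ and $N_{-1}=0$. For $s\ge0$, let $D_{l,s}$ be independently simulated copies of $D^{N_s-N_{s-1},l}$. Set
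$$\bar D_{l,p}=\sum_{s=0}^p\frac{N_s-N_{s-1}}{N_p}D_{l,s},\qquad \Xi_{l,p}=\bar D_{l,p}-\bar D_{l,p-1},\qquad \bar D_{l,-1}=0.$$
Draw $L\ge l_*$ and $P\ge0$ independently from positive mass functions $\mathbb P_L$ and $\mathbb P_P$. The **single-term** and **coupled-sum** estimators of [1] are, respectively,
$$\bar\Xi=\frac{\Xi_{L,P}}{\mathbb P_L(L)\mathbb P_P(P)}\qquad\text{and}\qquad\bar\Xi=\sum_{s=0}^P\frac{\Xi_{L,s}}{\mathbb P_L(L)\sum_{j\ge s}\mathbb P_P(j)}.$$
One replica costs $N_P\Delta_L^{-1}$. We write $\widehat\eta_M$ for the average of the first $M$ replicas in an independently simulated sequence. The **truncated** estimators restrict the mass functions to $l\le l_{\max}$ and $p\le p_{\max}$.

### 3.2 Non-integrability

**Theorem 3.1.** *Assume (2.1). For either filter, either untruncated estimator, any $N_0,l_*,\mathbb P_L,\mathbb P_P$ and every data path,*
$$\mathbb E_Y|\bar\Xi|=\infty.$$
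*If moreover $\mathbb P_L(l)\ge\Delta_l^{\,b}$ for some $b>0$ and all large $l$, there is a $\rho>0$ such that, almost surely, $|\widehat\eta_M|\ge\exp(M^\rho)$ for all large $M$.*

The additional condition holds for all the untruncated distributions proposed in [1].

### 3.3 Discussion on Costs

Truncation restores finite moments, but not a polynomial cost.

**Theorem 3.2.** *Assume (2.1). There are $\mathsf c,\mathsf C,\epsilon_0>0$, depending only on the model and $T$, such that the following holds for $\epsilon<\epsilon_0$ and either filter. Let $\widehat\eta$ be a multilevel EnKBF, or an average of truncated single-term or coupled-sum replicas, with any parameters. If $\mathbb E|\widehat\eta-\mathcal M_T|\le\epsilon$, then its expected cost is at least $e^{\mathsf c/\epsilon}$. Conversely, a single EnKBF attains MSE $\epsilon^2$ at cost at most $e^{\mathsf C/\epsilon}$.*

These bounds come from rare events, so they are compatible with the experiments in [1]. One might hope to recover the stated cost by suppressing those events.

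Call an algorithm a **safeguarded filter** if it uses the same inputs as (2.3) and, for some fixed $r>0$, returns $m^{N,l}$ whenever $\max_k\|P_k-\mathcal P_{k\Delta_l}\|\le r$. Its output on other runs is arbitrary. Examples are clipping the covariance in the gain, or stopping the run, at a threshold above $\max_{t\le T}\|\mathcal P_t\|$.

**Theorem 3.3.** *Assume (2.1), and build the untruncated single-term estimator from any safeguarded version of either filter. For almost every data path there are $\mathsf c>0$ and $l_0$ such that*
$$\mathbb E_Y|\Xi_{l,p}|^2\ge\mathsf c\,\Delta_l/N_p\qquad(l\ge l_0,\ p\ge6l). \tag{3.1}$$
*Consequently, for any $\mathbb P_L,\mathbb P_P$ with $\mathbb E_Y|\bar\Xi|^2<\infty$,*
$$\frac{\text{cost of }M\text{ replicas}}{M(\log M)^4}\longrightarrow\infty\quad\text{in probability}.$$

An MSE of $\epsilon^2$ needs at least order $\epsilon^{-2}$ replicas, so the cost exceeds $\epsilon^{-2}|\log\epsilon|^4$. The fourth power is familiar from borderline upper bounds for two-index Monte Carlo [9]. The new point is (3.1). The strong error bounds of [1, 4] give level differences of variance $\mathcal O(\Delta_l^2/N)$ for the ideal system. In the interacting system, increments of the sample covariance multiply increments of the data, which creates an obstruction of Clark–Cameron type [5].

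**Remark 3.1.** Section 3.3 of [1] takes both mass functions proportional to $2^{-j}(j+1)\log_2^2(j+2)$. With probability tending to one, all $M$ replicas then have $L+P\le2\log_2M$. Summing over this range shows that their cost is $\mathcal O(M(\log M)^4(\log\log M)^4)$ in probability. So the exponent $4$ is exact for any safeguarded filter that satisfies the bound $\mathbb E|\Xi_{l,p}|^2=\mathcal O(\Delta_l/N_p)$ assumed in [1]. We do not prove that upper bound.

## 4 Conclusion

Under (2.1), the Euler EnKBF matches the moment bounds of its ideal counterpart only when the ensemble is exponentially large in the number of steps. For the filter mean, neither the multilevel rate of [1, 4] nor the unbiasedness proposed in [1] holds for the interacting scheme. A safeguard leaves the single-term estimator with at least four logarithmic factors. Our results do not cover bounded test functions, implicit schemes or other couplings between ensemble sizes. We also do not determine whether $\alpha_-=\alpha_+$ is possible for the vanilla filter.

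## Appendix A. Proofs

The level $l$ is assumed large. Constants $\mathsf c,\mathsf C>0$ may change between lines and do not depend on $l$ or $N$. Put $\nu=N-1$ and
$$(\omega,a)=\begin{cases}\big(h^{-1/4},\ 3^n|\log h|^{1-\log_23}\big)&\text{(vanilla)},\\ \big(h^{-1/2},\ 3^n\big)&\text{(deterministic)},\end{cases}$$
so that $N^*:=N_l^*=a/\omega^2$.

We use three Gaussian facts. In them, $\zeta$ is a standard Gaussian vector, $G$ is a $k\times\nu$ matrix with independent $\mathcal N(0,1/\nu)$ entries, and $\mu,\Gamma,G^0$ are fixed.

- **(G1)** $\mathbb E|\mu+\Gamma\zeta|\ge\|\Gamma\|/2$ and $\mathbb P(|\mu+\Gamma\zeta|\le s)\le s/\|\Gamma\|$. To see this, project on a top singular vector.
- **(G2)** $\mathbb P(\|G-G^0\|\le s)\ge e^{-\nu\|G^0\|_F^2/2}\,\mathbb P(\|G\|\le s)$. To see this, shift the density and use the symmetry of the ball.
- **(G3)** If $k\le\nu$, all singular values of $G$ lie within $\sqrt{k/\nu}+s$ of $1$, except with probability at most $2e^{-\nu s^2/2}$ [6, Theorem II.13].

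### A.1 Mean and Covariance Recursions

After standardization, the inputs of one particle form a standard Gaussian vector of dimension $d=d_x+n(d_x+d_y)$. Arrange these vectors as the columns of a $d\times N$ matrix. Multiply it on the right by an orthogonal matrix with last column $N^{-1/2}\mathbf 1$. Let $\mathbf G$ be the first $\nu$ columns divided by $\sqrt\nu$, and let $g$ be the last column divided by $\sqrt N$. Then $\mathbf G$, $g$ and $Y$ are independent.

Denote by $G_*,G_k,G_k'$ the row blocks of $\mathbf G$ belonging to the initial state, $\delta W_k$ and $\delta V_k$. Define $g_*,g_k,g_k'$ likewise. Applying the same rotation to (2.3) gives $hP_k=U_kU_k^\top$, where $U_0=\sqrt h\,\mathcal P_0^{1/2}G_*$ and, with $Z_k=HU_k$,
$$U_{k+1}=U_k\Theta_k+h(AU_k+R_1^{1/2}G_k),\qquad\Theta_k=I-\gamma Z_k^\top Z_k-\chi Z_k^\top G_k'. \tag{A.1}$$
The mean satisfies $m_0=\mathcal M_0+\mathcal P_0^{1/2}g_*$ and
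$$m_{k+1}=B_km_k+P_kH^\top y_k+\sqrt h\,(R_1^{1/2}g_k-\chi P_kH^\top g_k'),\qquad B_k=I+hA-hP_kS. \tag{A.2}$$
In particular, $P_k$ depends only on $\mathbf G$. We write
$$x_k=\|U_k\|,\quad z_k=\|Z_k\|,\quad\Sigma=\mathbf G\mathbf G^\top,\quad\delta=\|\Sigma-I\|+|g|,\quad\Upsilon=1+\sum_{k<n}|y_k|.$$
For $N\ge h^{-6}$, (G3) and Gaussian concentration of $|g|$ give
$$\mathbb P(\delta>h^2)\le\mathsf Ce^{-\mathsf cNh^4},\qquad\mathbb E\delta^2\le\mathsf C/(Nh). \tag{A.3}$$

**Lemma A.1.** *We have $m_n=\mathsf m(\Sigma,g)$ for a polynomial $\mathsf m$ that depends on $l$ and the data, but not on $N$. It satisfies $\mathbb E|\mathsf m(I,0)-\mathcal M_T|^q\le\mathsf Ch^q$. There is an $r_0>0$, independent of $l$, such that for $\delta\le r_0$,*
$$\max_k\|P_k-\mathcal P_{kh}\|\le\mathsf C(\delta+h),\qquad|m_n-\mathsf m(I,0)|\le\mathsf C\Upsilon\delta,$$
*and the first-order Taylor expansion of $\mathsf m$ at $(I,0)$ has error at most $\mathsf C\Upsilon\delta^2$.*

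*Proof.* Let $E_*,E_k,E_k'$ be the coordinate projections, so that $G_k=E_k\mathbf G$ and so on. Put $\tilde B(P)=I+hA-\gamma hPS$. Then $U_k=\sqrt hF_k\mathbf G$, where $F_0=\mathcal P_0^{1/2}E_*$ and
$$F_{k+1}=\tilde B(P_k)F_k+\sqrt h\,(R_1^{1/2}E_k-\chi P_kH^\top E_k'),\qquad P_k=F_k\Sigma F_k^\top. \tag{A.4}$$
With (A.2), this defines $\mathsf m$, also for complex $g$ and complex symmetric $\Sigma$. The rows of $F_k$ are orthogonal to those of $E_k$ and $E_k'$. Hence $\hat P_k=F_kF_k^\top$ satisfies
$$\hat P_{k+1}=\tilde B(P_k)\hat P_k\tilde B(P_k)^\top+h(R_1+\chi P_kSP_k).$$
Let $Q_k$ be the common value of $P_k$ and $\hat P_k$ at $\Sigma=I$. Since $2\gamma-\chi=1$, the recursion for $Q_k$ is a first-order scheme for the Riccati equation. Thus $Q_k=\mathcal P_{kh}+\mathcal O(h)$.

As long as $\|P_k-Q_k\|\le1$, orthogonality gives $\|F_{k+1}\|^2\le(1+\mathsf Ch)\|F_k\|^2+\mathsf Ch$, so $F_k$ stays bounded. Therefore
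$$\|P_k-\hat P_k\|\le\mathsf C\delta,\qquad\|\hat P_{k+1}-Q_{k+1}\|\le(1+\mathsf Ch)\|\hat P_k-Q_k\|+\mathsf Ch\|P_k-Q_k\|.$$
Gronwall's lemma and induction give $\|P_k-Q_k\|\le\mathsf C\delta$ on the complex ball $\delta\le2r_0$, for a small $r_0$. By (A.2), $|\mathsf m|\le\mathsf C\Upsilon$ on that ball. Cauchy's estimates now give both Taylor bounds.

Finally, let $\Phi_k^h$ be $B_{n-1}\cdots B_k$ evaluated at $\Sigma=I$. Then $\Phi_k^h=\Phi(T,kh)+\mathcal O(h)$ and
$$\mathsf m(I,0)=\Phi^h_0\mathcal M_0+\sum_k\Phi^h_{k+1}Q_kH^\top y_k.$$
This differs from (2.2) by $\mathcal O(h)$ plus the $dY$-integral of a deterministic function of size $\mathcal O(h)$. ∎

### A.2 Small Ensembles

The vector $\zeta=\sqrt{N/2}\,(g_{n-2}-g_{n-1})$ is standard Gaussian. It is independent of $g_{n-2}+g_{n-1}$ and of all other inputs, and the level-$(l-1)$ filter does not use it. By (A.2), each of $m^{N,l}$ and $D^{N,l}$ equals $\Gamma\zeta$ plus a term not involving $\zeta$, where
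$$\Gamma=\sqrt{h/(2N)}\,(hA-hP_{n-1}S)R_1^{1/2}.$$
The spectral radius of $hP_{n-1}S$ is $z_{n-1}^2$, so
$$\|\Gamma\|\ge\mathsf c\sqrt{h/N}\,\big(z_{n-1}^2-h\|A\|\big). \tag{A.5}$$

**Proposition A.2.** *For $2\le N\le3^n$ there is an event $\mathcal E$, determined by $\mathbf G$, with $\mathbb P(\mathcal E)\ge e^{-\mathsf CN\omega^2}$, on which $\|\Gamma\|\ge e^{\mathsf ca}$. Hence there is an $\alpha_0>0$ such that, for $2\le N\le\alpha_0N^*$ and $D\in\{m^{N,l},D^{N,l}\}$,*
$$\inf_\mu\mathbb E_Y|D-\mu|\ge\exp(2^n). \tag{A.6}$$

*Proof.* Let $\theta_k=\theta(k+1)$. The expected squared Frobenius norm of each block is $d_x$ or $d_y$. By Markov's inequality we can therefore fix $\theta$, independently of $N$ and $l$, so that
$$\mathbb P(\|G_*\|>\theta)+\sum_k\big[\mathbb P(\|G_k\|>\theta_k)+\mathbb P(\|G_k'\|>\theta_k)\big]\le\tfrac12.$$
Take unit vectors $u_*,v_*$ with $|H\mathcal P_0^{1/2}u_*|=\sqrt\lambda$. Let $u_k,v_k$ be measurably chosen top singular vectors of $Z_k$, with $Z_kv_k=z_ku_k$. For a constant $K>0$, let $\mathcal E$ be the event that
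$$\|G_*-K\omega u_*v_*^\top\|\le\theta,\qquad\|G_k\|\le\theta_k,\qquad\|G_k'-\chi2^{-k}\omega u_kv_k^\top\|\le\theta_k\quad(k<n).$$
Applying (G2) conditionally at each step gives
$$\mathbb P(\mathcal E)\ge\tfrac12\exp\big(-\tfrac12\nu\omega^2(K^2+\tfrac43\chi)\big). \tag{A.7}$$

On $\mathcal E$ we have $z_0\ge\sqrt{\lambda h}\,(K\omega-\theta)$, and $x_0\le Rz_0$ for a constant $R\ge1$. Put $\tau_k=z_k(\gamma z_k+\chi2^{-k}\omega)$. Evaluating $u_k^\top Z_k\Theta_kv_k$ and bounding $\|\Theta_k\|$ in (A.1), we obtain
$$\begin{aligned}z_{k+1}&\ge z_k(\tau_k-1-\chi z_k\theta_k)-\mathsf Ch(x_k+\theta_k),\\ x_{k+1}&\le x_k(\tau_k+1+\chi z_k\theta_k)+\mathsf Ch(x_k+\theta_k).\end{aligned} \tag{A.8}$$
We claim that, for $K$ large and then $h$ small,
$$z_k\ge4^kz_0,\qquad\tau_k\ge4e^{2^k},\qquad x_k\le4^kRz_k. \tag{A.9}$$
For the deterministic filter $z_0\ge\sqrt\lambda K/2$, and for the vanilla filter $z_0\omega\ge\sqrt\lambda K/2$. So (A.9) holds at $k=0$, and $z_0\ge h^{1/4}$.

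Suppose (A.9) holds at $k$. In the vanilla case,
$$\tau_k/z_k=z_k+2^{-k}\omega\ge2(2^kz_0\omega)^{1/2}\ge8\theta_k.$$
Thus $1+\chi z_k\theta_k\le\tau_k/4$ for both filters. Also $\mathsf Ch(x_k+\theta_k)\le z_k\tau_k/4$ for small $h$, uniformly in $k$, because $\tau_k\ge4^k$ and $z_k\ge4^kh^{1/4}$. Then (A.8) gives
$$z_{k+1}\ge\tfrac12z_k\tau_k,\qquad\tau_{k+1}\ge\tfrac14\tau_k^2,\qquad x_{k+1}\le\big(\tfrac52\,4^kR+\tfrac12\big)z_{k+1}.$$
This proves (A.9) at $k+1$.

In particular $z_{k+1}\ge z_k^3/4$, that is,
$$\log(z_{k+1}/2)\ge3\log(z_k/2). \tag{A.10}$$
For the deterministic filter this gives $\log z_{n-1}\ge\mathsf c3^n$. For the vanilla filter, let $j$ be the least integer with $2^j\ge|\log h|$. Then $z_j^2+z_j\omega\ge\tau_j\ge4/h$, so $z_j\ge h^{-1/2}$. Since $3^j\le(2|\log h|)^{\log_23}$, (A.10) gives
$$\log z_{n-1}\ge\mathsf c3^{n-j}|\log h|\ge\mathsf ca.$$
The first assertion follows from (A.5), because $\log(N/h)=\mathcal O(n)$. By (G1), the left side of (A.6) is at least $\frac12\exp(\mathsf ca-\mathsf CN\omega^2)$. Since $N\omega^2\le\alpha_0a$, this proves (A.6) for small $\alpha_0$. ∎

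*Proof of Theorem 2.1(i).* By (A.6) and Jensen's inequality, one can take $\alpha_-=\alpha_0$. It remains to obtain the exact constant for the deterministic filter.

Let $z>2$ attain the maximum defining $\kappa$, and use $\mathcal E$ with $K=z/\sqrt\lambda$. For fixed $j$, (A.8) gives $z_j\ge f^j(z)-o(1)$ and $x_j=\mathcal O(1)$ on $\mathcal E$ as $h\to0$. For large $j$ we have $f^j(z)>5$, hence $\tau_j\ge4e$. The induction (A.9) can therefore be started at step $j$, since $\theta_k$ now enters only through $h\theta_k$. So (A.10) holds for $k\ge j$. Letting $h\to0$ and then $j\to\infty$, we get, uniformly on $\mathcal E$,
$$\log z_n\ge3^n(\psi(z)-o(1)).$$

We transfer this growth to the mean. Put $i=n/2$ and $\Pi_k=B_{n-1}\cdots B_k$. Because $\gamma=\frac12$, (A.1) gives $B_kU_k=2U_{k+1}+J_k$ with $\|J_k\|\le\mathsf Cx_k$. Hence
$$\Pi_iU_i=2^{n-i}U_n+\sum_{k=i}^{n-1}2^{k-i}\Pi_{k+1}J_k.$$
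For $k\ge i$, (A.9) and (A.10) give $x_{k+1}\ge e^{-\mathsf Cn}x_k^3$ and $\log x_k\ge\mathsf c3^{n/2}$. Thus $\|B_k\|\le\mathsf Cx_k^2\le e^{\mathsf Cn}x_{k+1}/x_k$, and the sum has norm at most
$$e^{\mathsf Cn^2}x_n\max_{k\ge i}(x_k/x_{k+1})=o(x_n).$$
It follows that $\|\Pi_i\|\ge x_n/x_i$. By (A.8), $\log x_i\le\mathsf C3^{n/2}$, so $\log\|\Pi_i\|\ge3^n(\psi(z)-o(1))$.

The noise $g_{i-1}$ enters $m_n$ only through $\sqrt h\,\Pi_iR_1^{1/2}g_{i-1}$. For $N\le\alpha h3^n$, (G1) and (A.7) therefore give
$$\mathbb E_Y|m_n-\mathcal M_T|^q\ge\exp\Big(3^n\Big[q\psi(z)-\frac{\alpha z^2}{2\lambda}-o(1)\Big]\Big).$$
The bracket has a positive limit when $\alpha<q\lambda\kappa$. ∎

### A.3 Large Ensembles

Let $w$ be the maximum of $1$ and the norms of all the blocks $G_*,G_k,G_k'$. Put $\bar x_k=\max(1,x_k)$ and $\mathcal L=2\sum_{k<n}\log\bar x_k$. Iterating (A.2) gives
$$|m_n|\le e^{\mathsf Cn+\mathcal L}(\Upsilon+|g|). \tag{A.11}$$

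**Lemma A.3.** *There is a constant $\beta$ such that, for small $h$ and every realization,*
$$\mathcal L\le h^5N^*\ \text{ if }w\le h^{-1/8},\qquad\mathcal L\le\beta N^*w^2\ \text{ if }w>h^{-1/8}.$$
*For the deterministic filter, any $\beta>\lambda\kappa/2$ works.*

*Proof.* By (A.1),
$$x_{k+1}\le x_k\max(1,\gamma z_k^2-1)+\mathsf C\chi wx_k^2+\mathsf Ch(x_k+w). \tag{A.12}$$
Thus $\bar x_{k+1}\le b^2\bar x_k^3$ with $b^2=\mathsf C(1+\chi w+hw)\ge1$. For every $j\le n$ it follows that
$$\mathcal L\le2\sum_{k<j}\log\bar x_k+3^{n-j}\log(b\bar x_j). \tag{A.13}$$
Put $x_*=\min(1,1/\|H\|)$. When $x_k\le x_*$, the maximum in (A.12) equals $1$.

*Vanilla filter.* Let $\sigma$ be the first $k<n$ with $x_k>x_*$. If there is none, then $\mathcal L=0$. Otherwise $\bar x_\sigma\le\mathsf Cw$, so (A.13) gives $\mathcal L\le\mathsf C3^{n-\sigma}\log(2w)$.

Put $s=\sqrt h\,w^2$ and $\phi_k=\mathsf C_1(wx_k+s)$, for a large constant $\mathsf C_1\ge2/x_*$. Since $h\le s$ and $hw^2\le s^2$, (A.12) gives
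$$\phi_0\le\mathsf C_2s,\qquad\phi_{k+1}\le\phi_k+\phi_k^2\quad(k<\sigma),\qquad\phi_\sigma\ge2w.$$
Let $k_1=\max(0,\lfloor1/(\mathsf C_2s)\rfloor-1)$. From $1/\phi_{k+1}\ge1/\phi_k-1$ we get $\sigma\ge k_1$ and $1+\phi_{k_1}\le2+\mathsf C_2s$. From $1+\phi_{k+1}\le(1+\phi_k)^2$ we then get
$$\log(2w)\le2^{\sigma-k_1}\log(2+\mathsf C_2s).$$
Eliminating $\sigma$ yields
$$\mathcal L\le\mathsf C\,3^n(\log2w)^{1-\log_23}\Big[3^{-k_1}\big(\log(2+\mathsf C_2s)\big)^{\log_23}\Big].$$
If $w\le h^{-1/8}$, then $s\le h^{1/4}$ and $k_1\ge\mathsf ch^{-1/4}$, which gives the first bound. The bracket is at most $\mathsf Cs$ for every $s>0$. If $w>h^{-1/8}$, then $\log2w\ge|\log h|/8$, which gives the second bound.

*Deterministic filter.* Put $t=\sqrt h\,w$, so that $N^*w^2=3^nt^2$. We distinguish three ranges of $t$.

Up to the first time that $x_k$ exceeds $x_*$, (A.12) gives $x_k\le\mathsf Ct(1+k\sqrt h)$. So for a small $t_0$ and all $t\le t_0$, we have $x_k\le x_*$ for $k\le h^{-1/2}$. Then (A.13) gives $\mathcal L\le h^5N^*$. This range includes $w\le h^{-1/8}$.

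For a large $t_1$ and all $t\ge t_1$, (A.13) with $j=0$ gives $\mathcal L\le\mathsf C3^n\log(2+t)\le\beta3^nt^2$.

For $t\in[t_0,t_1]$, we have $z_0\le\sqrt\lambda\,t$ and $x_0\le\mathsf C_0\sqrt\lambda\,t$. Also $z_{k+1}\le f(z_k)+\mathsf Ch(x_k+w)$ by (A.1). Together with (A.12), induction gives, for each fixed $k$ and uniformly in $t$,
$$z_k\le f^k(\sqrt\lambda\,t)+o(1),\qquad x_k\le\mathsf C_0f^k(\sqrt\lambda\,t)+o(1).$$
By (A.13),
$$3^{-n}\mathcal L\le\psi(\sqrt\lambda\,t)+\mathsf C3^{-j}+o(1)\le\tfrac12\lambda\kappa t^2+\mathsf C3^{-j}+o(1).$$
This is at most $\beta t^2$ for $j$ large and then $h$ small. ∎

*Proof of Theorem 2.1(ii).* Let $N\ge\alpha N^*$ with $\alpha>2q\beta$. By (G3), $\mathbb P(w>2+s)\le6ne^{-\nu s^2/2}$. Hence, for large $l$,
$$\mathbb E[e^{q\mathcal L};w>h^{-1/8}]\le\sum_{j\ge h^{-1/8}-1}6n\exp\big(q\beta N^*(j+1)^2-\tfrac12\nu(j-2)^2\big)\le e^{-N^*}.$$
The factor $\Upsilon+|g|$ is independent of $\mathbf G$, and its $L^{2q}$ norm is $\mathcal O(h^{-1/2})$. By (A.3), (A.11), Lemma A.3 and the Cauchy–Schwarz inequality,
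$$\mathbb E[|m_n-\mathcal M_T|^q;\delta>h^2]\le e^{\mathsf Cn}\big(e^{qh^5N^*-\mathsf cNh^4}+e^{-N^*}\big)=o(h^q).$$
By Lemma A.1, the event $\delta\le h^2$ contributes $\mathcal O(h^q)$. For the deterministic filter, every $\alpha>q\lambda\kappa$ is covered by a suitable $\beta$. ∎

### A.4 The Randomized and Multilevel Estimators

In both randomized estimators, the last run $D_{L,P}$ has a coefficient of at least $1/(2\mathbb P_L(L))$. Given $L$, $P$ and the data, that run is independent of the others.

*Proof of Theorem 3.1.* Restrict to $\{L=l,P=0\}$ and apply (A.6) with $N=N_0$. This gives $\mathbb E_Y|\bar\Xi|\ge\frac12\mathbb P_P(0)\exp(2^{T/\Delta_l})$ for every large $l$, which proves the first claim.

For the second, let $l$ be the largest level with $\Delta_l^{-1}\le\vartheta\log M$, for a small constant $\vartheta>0$. By Proposition A.2, for large $M$ each replica has probability at least $M^{-1/2}$ of drawing $(L,P)=(l,0)$ and lying in $\mathcal E$. So one of the first $M$ replicas does, except with probability at most $e^{-\sqrt M}$.

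For the first such replica, $\|\Gamma\|\ge\exp(2^n)\ge\exp(M^{2\rho})$, where $\rho=\frac14T\vartheta\log2$. Condition on everything except its vector $\zeta$. Then (G1) gives
$$\mathbb P\big(|\widehat\eta_M|\le e^{M^\rho}\mid Y\big)\le e^{-\sqrt M}+2M\exp(M^\rho-M^{2\rho}).$$
This is summable, and the Borel–Cantelli lemma completes the proof. ∎

The next lemma uses the conditioning argument of [5].

**Lemma A.4.** *Any estimator $\widehat\eta$ computed from $(Y_{k\Delta_l})_{k\le T/\Delta_l}$ and independent randomness satisfies $\mathbb E|\widehat\eta-\mathcal M_T|\ge\mathsf c\Delta_l$, for every $l\ge0$.*

*Proof.* We first show that $\mathcal K$ is not constant. The Riccati equation gives
$$\partial_s\big(\Phi(t,s)\mathcal P_sH^\top\big)=\Phi(t,s)(\mathcal P_sA^\top+R_1)H^\top.$$
If $\mathcal K$ were constant, analyticity of $\mathcal P$ would give $\Phi(t,s)\mathcal P_sH^\top=\mathcal P_tH^\top$ for all $s\le t<\infty$. The error $X_t-\mathcal M_t$ would then equal $-\mathcal P_tH^\top V_t$ plus a function of the signal. Hence $\mathcal P_t\succeq t\,\mathcal P_tS\mathcal P_t$, that is, $tS\preceq\mathcal P_t^{-1}$.

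For $t\ge1$, $\mathcal P_t$ dominates the conditional covariance obtained when $X_{t-1}$ is also known. That covariance is a fixed positive definite matrix. Letting $t\to\infty$ gives $S=0$, contrary to (2.1).

Now condition on the signal, the grid values of $V$ and the auxiliary randomness. Then $\widehat\eta$ is fixed and $\mathcal M_T$ is Gaussian. Its covariance has trace $\int_0^T\|\mathcal K-\bar{\mathcal K}\|_F^2$, where $\bar{\mathcal K}$ averages $\mathcal K$ over each grid interval. This trace is nonincreasing in $l$ and asymptotic to $\frac1{12}\Delta_l^2\int_0^T\|\mathcal K'\|_F^2$. Apply (G1). ∎

*Proof of Theorem 3.2.* By Lemma A.4, the finest level $l=l_{\max}$ has $\Delta_l\le\mathsf C\epsilon$. So $l$ is large and $N_l^*\ge e^{\mathsf c/\epsilon}$. For the multilevel EnKBF, (A.6) forces the finest ensemble to have more than $\alpha_0N_l^*$ members.

For a truncated estimator, apply (A.6) to the last run of the first replica on $\{L=l\}$. This gives
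$$\epsilon\ge\frac1{2M}\,\mathbb P(N_P\le\alpha_0N_l^*)\exp(2^n).$$
So either $M\ge\frac14\exp(2^n)$, or $N_P>\alpha_0N_l^*$ with probability at least $\frac12$. In each case the expected cost is at least $e^{\mathsf c/\epsilon}$. The converse is Theorem 2.1(ii) with $q=2$ and $\Delta_l$ a small multiple of $\epsilon$. ∎

### A.5 Safeguarded Filters

*Proof of Theorem 3.3.* Constants here may depend on the data path. The standardized inputs at level $l-1$ are obtained from those at level $l$ by a matrix $\mathsf J$ with orthonormal rows. By (2.1) we can fix a unit vector $u$ with $u^\top\mathcal K\not\equiv0$. For the unmodified filter, $u^\top D^{N,l}$ equals
$$\mathsf D(\Sigma,g)=u^\top\big[\mathsf m^l(\Sigma,g)-\mathsf m^{l-1}(\mathsf J\Sigma\mathsf J^\top,\mathsf Jg)\big],$$
where $\mathsf m^l$ is the polynomial of Lemma A.1 at level $l$. Let $\nabla$ be the gradient of $\mathsf D$ with respect to the symmetric matrix $\Sigma$, at $(I,0)$.

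*Step 1: $\|\nabla\|_F\ge\mathsf c\sqrt h$.* Evaluate the matrices $F_k$ of (A.4) at $\Sigma=I$. For signs $s_j$ to be chosen, set
$$\Lambda=\sum_{j<n/2}s_j(E_{2j}-E_{2j+1})^\top R_1^{-1/2}F_{2j},\qquad\Sigma_t=(I+t\Lambda)(I+t\Lambda)^\top.$$
Then $\|\Lambda\|_F\le\mathsf Ch^{-1/2}$. Also $\mathsf J\Lambda=0$, so the coarse filter is constant along $\Sigma_t$.

For the fine filter, put $\tilde F_k=F_k(\Sigma_t)(I+t\Lambda)$, so that $P_k=\tilde F_k\tilde F_k^\top$. These matrices obey the first recursion in (A.4) with the additional term $(-1)^kt\sqrt h\,s_jF_{2j}$, where $j=\lfloor k/2\rfloor$. The rows of $\tilde F_k$ and $F_{2j}$ are orthogonal to those of $E_k$ and $E_k'$. Moreover $\tilde B(Q_k)F_kF_{2j}^\top=Q_{2j}+\mathcal O(h)$. Writing a dot for the derivative at $t=0$, we obtain
$$\dot P_{k+1}-\dot P_k=(-1)^k\,2\sqrt h\,s_jQ_{2j}+\mathcal O\big(h^{3/2}+h\|\dot P_k\|\big).$$
By Gronwall's lemma,
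$$\dot P_k=2\sqrt h\,s_jQ_{2j}\mathbf 1_{\{k\text{ odd}\}}+\varrho_k,\qquad\varrho_0=0,\qquad\sum_k\|\varrho_{k+1}-\varrho_k\|\le\mathsf C\sqrt h.$$
Differentiating (A.2) at $g=0$ gives
$$\dot m_n=\sum_k\Phi^h_{k+1}\dot P_kH^\top(y_k-hHm_k).$$
Since $Y$ is bounded on $[0,T]$, summation by parts shows that the means $m_k$ at $(I,0)$ are bounded. It also shows that the terms $\varrho_k$ contribute $\mathcal O(\sqrt h)$. Choosing the signs $s_j$ suitably, we get
$$u^\top\dot m_n=2\sqrt h\sum_{j<n/2}\big|u^\top\Phi^h_{2j+2}Q_{2j}H^\top y_{2j+1}\big|+\mathcal O(\sqrt h).$$
Each $y_k$ is an increment of $V$ plus $\mathcal O(h)$. With $y_k$ replaced by that increment, the main term has variance $\mathcal O(h)$, and its mean tends to $\sqrt{2/\pi}\int_0^T|u^\top\mathcal K(s)|\,ds>0$. As $h=2^{-l}$ is summable, $u^\top\dot m_n$ converges almost surely to this limit. Since $u^\top\dot m_n=\langle\nabla,\Lambda+\Lambda^\top\rangle$, Step 1 follows.

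*Step 2: proof of (3.1).* Let $N\ge h^{-6}$, and let $\ell$ be the first-order Taylor polynomial of $\mathsf D$ at $(I,0)$. It has degree at most two in the Gaussian inputs. Given the data, its variance is at least $2\|\nabla\|_F^2/\nu\ge\mathsf ch/N$.

For every real $\mu$, Gaussian hypercontractivity gives $\|\ell-\mu\|_{L^4}\le3\|\ell-\mu\|_{L^2}$. The Paley–Zygmund inequality then yields
$$\mathbb P\big(|\ell-\mu|\ge\mathsf c\sqrt{h/N}\mid Y\big)\ge1/144.$$
We have $\Upsilon\le\mathsf C/h$. By (A.3) and Lemma A.1, with probability tending to one uniformly in $N$, both safeguards are inactive and
$$|\mathsf D-\ell|\le\mathsf C\Upsilon\delta^2\le h^{-9/4}/N\le h^{1/4}\sqrt{h/N}.$$
So the safeguarded difference satisfies $\inf_\mu\mathbb E_Y|D^{N,l}-\mu|^2\ge\mathsf ch/N$.

For $p\ge6l$, the run $D_{l,p}$ has $N_p/2\ge h^{-6}$ members. Also, $\Xi_{l,p}$ equals $\frac12D_{l,p}$ plus a conditionally independent term. This proves (3.1).

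*Step 3: the cost.* Put $\pi_{l,p}=\mathbb P_L(l)\mathbb P_P(p)$, $J=\lfloor\frac14\log_2M\rfloor$ and
$$\mathcal R=\{(l,p):l_0\le l\le J/6,\ J<p\le2J\}.$$
By assumption, $\sum_{l,p}\mathbb E_Y|\Xi_{l,p}|^2/\pi_{l,p}<\infty$. So (3.1) implies that $\varepsilon_J=\sum_{\mathcal R}2^{-l-p}/\pi_{l,p}$ tends to zero. By the Cauchy–Schwarz inequality,
$$\mu_J:=\sum_{\mathcal R}\pi_{l,p}2^{l+p}\ge\frac{|\mathcal R|^2}{\varepsilon_J}\ge\frac{\mathsf cJ^4}{\varepsilon_J}.$$
Each replica costs at least $2^{L+P}\mathbf 1_{\{(L,P)\in\mathcal R\}}$. This variable has mean $\mu_J$ and is at most $M^{3/4}$. By Chebyshev's inequality, the total cost is at least $M\mu_J/2$, except with probability at most $4M^{-1/4}/\mu_J$. ∎
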